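# Finite Memory Suffices for Bayesian Learning and Planning in POMDPs at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes-Adaptive POMDP describes optimal behavior in a partially observable environment with unknown parameters. It has infinitely many states, and its known finite approximations grow without bound as the discount factor tends to one. We show that the policy can be kept finite whatever the horizon. For every prior over finite POMDPs and every $\epsilon>0$, there is a number $m$ such that, for every discount factor and every finite horizon, some deterministic controller with $m$ nodes is within $\epsilon$ per step of Bayes-optimal. The Bayes-optimal value converges as the horizon grows, and one controller serves all long horizons. We assume no mixing, identifiability or reachability, and rewards may be hidden. We deduce a prior-free version of the result and a sampling algorithm that is consistent uniformly in the discount factor. Discretizing the prior cannot give these results: we construct a domain with one unknown probability whose long-run value is 1 under every finitely supported prior and arbitrarily small under the uniform prior.

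**Keywords:** Bayesian reinforcement learning, partially observable Markov decision processes, finite-state controllers, uniform value

## 1. Introduction

An agent in an unfamiliar environment must act before it knows what its actions do. Its sensors may say little about where it is, and some of its mistakes may be irreversible. If it is to run for a long time on a fixed device, it also has to fit a growing body of experience into a fixed memory. It is natural to ask how much such an agent must give up.

Bayesian reinforcement learning supplies the benchmark. One places a prior on the unknown model and maximizes expected return, which settles the balance between exploration and exploitation (Duff, 2002). Ross et al. (2011) carried this approach to hidden states with the Bayes-Adaptive POMDP (BAPOMDP), whose state includes vectors of Dirichlet counts. The counts are unbounded, and the central theorem of that paper is that they can be capped at small cost. For a loss of order $\epsilon$ per step, however, the cap grows like $\epsilon^{-1}(1-\gamma)^{-3}$ as the discount factor $\gamma$ tends to one. At fixed $\gamma$ some finite approximation must exist, because the distant future can be ignored. This leaves open whether near-optimal learning remains finite when the distant future matters.

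For a *known* finite POMDP, the long run is understood. Rosenberg et al. (2002) proved that the value converges and that one policy is near-optimal for all long horizons. Chatterjee et al. (2022) proved that this policy can have finite memory. There is reason to doubt both statements when the parameters are unknown. The posterior can sharpen forever, and a more patient agent might use sharper estimates to put off a fatal error for longer. We will see that this happens, and destroys convergence, with four hidden states and countably many observations.

Our main result is that it cannot happen in finite POMDPs. **Under every prior, the Bayes-optimal value converges as the horizon grows, and finite-state controllers approach its limit.** Moreover, one memory size gives a prescribed accuracy at all horizons.

The result has a consequence that involves no prior. On a compact class of models whose nonzero probabilities are bounded below, any continuous performance target that some algorithm reaches in the limit, model by model, is reached within $\epsilon$ by a randomized finite controller, uniformly over the class.

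We also show that the two usual finite approximations of the *model* fail in this regime. In one small domain, every finite set of candidate models gives long-run value 1, as does every fixed cap on the counts, while the true value is close to 0.

Section 2 sets up notation and Section 3 states the main theorems. Section 4 removes the prior, and Section 5 gives a planning algorithm. Section 6 analyzes the two counterexamples, and Section 7 compares our results and methods with earlier work. All proofs are in Appendix A.

## 2. Background and Notation

We work with distributions over models directly. This includes the count representation as a special case.

### 2.1 Models and Beliefs

Fix finite sets $A$ of actions and $Z$ of observations. A **model** $\theta$ consists of a state set $S_\theta=\{1,\dots,n\}$, probabilities $P_\theta(s',z\mid s,a)$, and rewards $R_\theta(s,a)\in[0,1]$. The agent sees only its actions and observations, so rewards are hidden unless the observations encode them.

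A **configuration** is a pair $x=(\theta,s)$ with $s\in S_\theta$. The set $X$ of configurations is a disjoint union, over $n$ and $s$, of subsets of Euclidean spaces. During a run the state changes and the model stays fixed.

A **belief** is a Borel probability measure on $X$, and the initial belief is the **prior**. The probability $\Pr(z\mid b,a)$ of an observation and the updated belief $\tau(b,a,z)$ are defined by requiring, for all bounded Borel $f$,

$$\Pr(z\mid b,a)\int f\,d\tau(b,a,z)=\int\sum_{s'}P_\theta(s',z\mid s,a)\,f(\theta,s')\;b(d\theta,ds).\tag{1}$$

When $\Pr(z\mid b,a)=0$ we set $\tau(b,a,z)=b$.

The BAPOMDP is the case $P_\theta(s',z\mid s,a)=T^{sas'}O^{s'az}$, with independent Dirichlet distributions on the rows of $T$ and $O$. A zero count forces a zero probability, and a known row is a point mass. Our setting also allows tied parameters, unknown rewards, and an unknown number of states.

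### 2.2 Policies and Values

A **policy** $\pi$ maps each history $h\in(A\times Z)^*$ to a distribution on $A$. A **weighting** is a nonnegative, nonincreasing sequence $w=(w_t)_{t\ge0}$ with sum 1. Define

$$V_w^\pi(x)=\mathbb E_x^\pi\sum_{t\ge0}w_tR_\theta(s_t,a_t),\qquad V_w^\pi(b)=\int V_w^\pi(x)\,b(dx),\qquad V_w^*(b)=\sup_\pi V_w^\pi(b).$$

We write $V_\gamma$ for the discounted weighting $w_t=(1-\gamma)\gamma^t$, and $V_n$ for the uniform weighting of the first $n$ steps. All values are per step and lie in $[0,1]$. In these two cases $w_0$ equals $1-\gamma$ and $1/n$, so the limit $w_0\to0$ is the limit of long horizons.

### 2.3 Finite-State Controllers

A **controller** $C$ has finitely many nodes, one of which is initial. Each node specifies an action and, for each observation, a next node. Controllers are deterministic and have no external clock. A controller running in a model forms a finite Markov chain, so its **gain** $G^C(x)=\lim_nV_n^C(x)$ exists. Let

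$$G^C(b)=\int G^C(x)\,b(dx),\qquad U(b)=\sup_CG^C(b).$$

A **mixed controller** draws one of finitely many controllers at time 0 and then follows it. By Kuhn's theorem it is equivalent to a policy.

Finally, let $X_N$ be the set of configurations whose model has at most $N$ states and has every nonzero probability at least $1/N$. These sets are compact, are preserved by the dynamics, and increase to $X$.

## 3. Approximating the BAPOMDP by a Finite Controller

The quantity $V_w^*(b)$ is what an agent can earn with unlimited memory and knowledge of its horizon. The quantity $U(b)$ is what it can earn in the long run with neither. Our main theorem identifies the two in the limit.

**Theorem 1** *For every prior $b$,*

$$\lim_{w_0\to0}V_w^*(b)=U(b).$$

*In particular, $\lim_{\gamma\to1}V_\gamma^*(b)$ and $\lim_{n\to\infty}V_n^*(b)$ exist and are equal. For every $\epsilon>0$ there are a controller $C$ and a number $\delta>0$ such that $V_w^C(b)\ge V_w^*(b)-\epsilon$ whenever $w_0\le\delta$.*

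**Proof** See Appendix A. ■

The argument starts from near-optimal policies for longer and longer horizons and records how often they visit each belief. These frequencies have a weak limit, which is a stationary regime of the belief process. The beliefs in this regime may be unreachable, since they can contain exact knowledge of real parameters.

In a stationary regime, the average reward converges almost surely to a number determined by the initial belief and configuration. A policy with this property can be folded into a controller. Its limit is the same after every history of positive probability, so to preserve that limit the agent only needs to know which states can follow which. This depends on the model only through the positions of its zero probabilities. A continuum of models in $X_N$ has finitely many such patterns.

Finally, the gain of a controller is continuous in the nonzero probabilities. A controller that is good at an unreachable belief is therefore good at nearby beliefs that the agent does reach. Thus exact knowledge of the parameters is never needed to sustain a rate of reward to within $\epsilon$.

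A compactness argument extends the conclusion to all horizons, including weightings that mix several time scales.

**Theorem 2** *For every prior $b$ and every $\epsilon>0$ there is an integer $m$ with the following property. For every weighting $w$, some controller $C$ with at most $m$ nodes satisfies $V_w^C(b)\ge V_w^*(b)-\epsilon$.*

**Proof** See Appendix A. ■

No computable bound on $m$ is possible at this level of generality. Given such a bound, one could approximate the long-run value of a known rational POMDP by evaluating finitely many controllers, and that problem is undecidable (Madani et al., 2003).

## 4. Learning without a Prior

Because Theorem 1 covers every prior, it can be turned into a statement about individual models. Let $D$ be a set of possible initial configurations, and let $g(x)$ be the rate of reward we wish to reach when the truth is $x$.

**Theorem 3** *Let $D$ be a compact subset of some $X_N$, and let $g:D\to\mathbb R$ be continuous. The following are equivalent.*

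*(a) There are policies $\pi_n$ such that $\liminf_nV_n^{\pi_n}(x)\ge g(x)$ for each $x\in D$.*

*(b) Every prior $b$ on $D$ satisfies $U(b)\ge\int g\,db$.*

*(c) For every $\epsilon>0$ there are a mixed controller $\kappa$ and a number $\delta>0$ such that $V_w^\kappa(x)\ge g(x)-\epsilon$ for all $x\in D$ and all $w$ with $w_0\le\delta$.*

**Proof** See Appendix A. ■

In (a), the learner knows its horizon, has unlimited memory, and may converge at a different speed on each model. In (c), it has none of these advantages. A constant target gives a long-run theory for robust POMDPs in which an adversary chooses the model once, from a set that need not be convex or rectangular.

**Corollary 1** *If $D$ is a nonempty compact subset of some $X_N$, then*

$$\lim_{w_0\to0}\ \sup_\pi\ \min_{x\in D}V_w^\pi(x)=\min_{b\in\Delta(D)}U(b),$$

*where $\Delta(D)$ is the set of priors on $D$. For every $\epsilon>0$, one mixed controller guarantees this value within $\epsilon$ for all sufficiently small $w_0$.*

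Compactness and continuity can be dropped if a small set of models is excluded.

**Corollary 2** *For any policies $\pi_n$, any prior $b$ and any $\epsilon>0$, there is a mixed controller $\kappa$ such that $G^\kappa(x)\ge\liminf_nV_n^{\pi_n}(x)-\epsilon$ for all $x$ outside a set of prior probability at most $\epsilon$.*

## 5. Towards Horizon-Free Planning

Theorem 2 suggests planning over controllers of limited size, evaluated on models sampled from the prior. Let $\mathcal C_m$ be the set of controllers with nodes $1,\dots,m$ and initial node 1.

> **Algorithm 1: Sampled Controller Search** $(b,\gamma,m,K)$
>
> 1. Draw $x_1,\dots,x_K$ independently from $b$.
> 2. For each $C\in\mathcal C_m$ and each $i$, compute $V_\gamma^C(x_i)$ by solving a linear system indexed by state-node pairs.
> 3. Return a controller $\hat C$ maximizing $\frac1K\sum_iV_\gamma^C(x_i)$.

The search is exponential in $m$, but its number of arithmetic operations does not depend on $\gamma$. Define

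$$e_b(m)=\sup_w\Big[V_w^*(b)-\max_{C\in\mathcal C_m}V_w^C(b)\Big].$$

**Theorem 4** *For every prior $b$ and every $\gamma\in[0,1)$,*

$$V_\gamma^*(b)-\mathbb E\,V_\gamma^{\hat C}(b)\le e_b(m)+\sqrt{\frac{m\ln|A|+m|Z|\ln m}{2K}}.$$

*With $m=\lceil\sqrt K\rceil$, the expected loss tends to zero as $K\to\infty$, uniformly in $\gamma$.*

**Proof** See Appendix A. ■

The second term is the usual cost of choosing from a finite class, and Wang et al. (2012) gave a bound of this kind for sampled models. The new fact is that the first term always vanishes. The next section shows that the limit on controller size cannot be removed.

## 6. Two Example Domains

The first domain shows that Theorem 1 does not follow from the finite theory by discretization. The second shows that it can fail with infinitely many observations.

### 6.1 Pivot

Fix $\eta\in(0,1/2]$. The domain has an unknown parameter $p\in[0,1]$ and a single observation. The states *win* and *lose* are absorbing. The reward is 1 in *win* and 0 elsewhere, and the initial state is *quiet*. The other transitions are as follows.

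| State | Action *toss* | Action *next* | Action *end* |
|---|---|---|---|
| pre0 | piv: $1/2$; pre0: $p/2$; pre1: $(1-p)/2$ | idle | restart |
| pre1 | pre1: $1/2$ | pre0 | restart |
| piv | piv: $p/2$ | post0 | win |
| post0 | post0: $p/2$; post1: $(1-p)/2$ | idle | restart |
| post1 | post1: $1/2$ | post0 | win |
| idle | idle: $1$ | idle | restart |
| armed | armed: $1/2$; quiet: $1/2$ | armed | lose |
| quiet | quiet: $1$ | quiet | restart |

Probability not listed under *toss* goes to *idle*. A restart leads to *pre0* with probability $\eta$ and to *armed* otherwise. We call the first six states *working states*.

The parameter appears in three rows. To leave just one unknown row, we add states *coin*, *heads* and *tails*, and a primed copy of each working state. We then replace *toss* by a fixed sequence of new actions. For each working state $y$ in turn, the sequence contains three actions:

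- *load*$_y$ moves $y$ to *coin*.
- *flip* moves *coin* to *heads* with probability $p$, and to *tails* otherwise.
- *unload*$_y$ moves *heads* to the primed copy of a state drawn from the *toss* row of $y$ with $p=1$. It does the same for *tails* with $p=0$.

The sequence ends with an action *commit*, which removes primes. At *commit*, the states *armed* and *quiet* apply their own *toss* rows.

These last two states also record the position in the sequence, and they move to *lose* on any illegal action. Between sequences, the legal actions are *next*, *end* and the first action of the sequence. Within a sequence, only its following action is legal. All transitions not mentioned leave the state unchanged.

A complete sequence has exactly the effect of *toss*, and only the row (*coin*, *flip*) is unknown. The uniform prior on $p$ gives a BAPOMDP with counts $(\phi_1,\phi_2)=(1,1)$ on this row. By the *model capped at* $c$ we mean the finite POMDP in which, whenever $\phi_1+\phi_2$ exceeds $c$, each $\phi_i$ is replaced by $\lfloor c\phi_i/(\phi_1+\phi_2)\rfloor$. This is the projection in Definition 3 of Ross et al. (2011).

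**Theorem 5** *In Pivot:*

*(a) Under the uniform prior, $V_w^*\le3\eta$ for every weighting $w$.*

*(b) For every finite $F\subset[0,1]$ and every $\epsilon>0$, some controller has gain at least $1-\epsilon$ at every $p\in F$. Hence $\lim_{\gamma\to1}V_\gamma^*=1$ under every finitely supported prior on $p$.*

*(c) For every integer $c\ge2$, the model capped at $c$ has $\lim_{\gamma\to1}V_\gamma^*=1$.*

**Proof** See Appendix A. ■

In effect, the agent places bets on $p$. The odds of each bet, as a function of $p$, have a small integral but can have an arbitrarily high peak at any chosen point. Finitely many peaks cover a finite set, but no collection of bets does well on average over the interval.

This error in value leads to wrong decisions. Suppose the agent is first offered a sure reward of $1/2$ per step in place of the game. For $\gamma$ close enough to 1, any fixed approximation in (b) or (c) declines the offer, although the game is worth at most $3\eta$. Part (c) is consistent with the guarantee of Ross et al. (2011), whose cap grows with $\gamma$.

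### 6.2 Codebook

Here the model is a sequence $\theta=(\theta_k)$ of independent fair bits. The states are *train*, *test*$_0$, *test*$_1$ and an absorbing state *dead*. The actions are 0 and 1, and the agent starts in *train*. At each step an index $k$ is drawn independently from a fixed distribution $q$.

In *train*, action 0 keeps the state and reveals $(k,\theta_k)$, while action 1 starts a test. Starting a test means drawing a fair bit $y$, moving to *test*$_y$, and revealing $(k,y\oplus\theta_k)$. In *test*$_y$, action $y$ earns 1 and starts another test, and the other action leads to *dead*. There are no other rewards. An agent that knows $\theta$ earns 1 at every step after the first.

**Theorem 6** *For a suitable $q$ on a countable set, Codebook has $\liminf_nV_n^*=0$ and $\limsup_nV_n^*=1$.*

**Proof** See Appendix A. ■

## 7. Related Work

The closest results concern known models. Blackwell (1962) showed that a finite MDP has one policy that is optimal for all discount factors near one. Rosenberg et al. (2002) obtained the $\epsilon$-optimal analogue for finite POMDPs, and Chatterjee et al. (2022) added finite memory. These results cover priors with finite support. Asadi et al. (2026) give an approximation algorithm for known POMDPs that occasionally reveal their state.

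Renault (2011), Venel and Ziliotto (2016) and Renault and Venel (2017) treat more general state spaces, combining compactness with equicontinuity or nonexpansiveness. Neither natural topology on BAPOMDP beliefs has both properties. In total variation, the posteriors of a learning agent need not be precompact. In the weak topology, Theorem 5 rules out equicontinuity of the values.

Our proof borrows two ideas from this line of work. The use of an invariant measure together with the ergodic theorem is due to Venel and Ziliotto (2016). Playing in blocks indexed by support information is due to Chatterjee et al. (2022). Both papers pass from the stationary regime back to the initial belief through continuity of the value in the belief. We first fold the stationary policy into a deterministic controller that works for a continuum of models at once. After that step, lower semicontinuity of $U$ is enough, and convergence of the values follows as a conclusion.

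In Bayesian reinforcement learning, Duff (2001) proposed searching over finite controllers, and Ross et al. (2011) remarked that this takes the existence of a good controller for granted. Theorem 2 provides one whose size does not depend on the horizon. Poupart and Vlassis (2008), Wang et al. (2012) and Katt et al. (2017) plan at a fixed discount or horizon. Long-run learning guarantees usually assume that mistakes can be undone, or that the class admits a self-optimizing policy (Even-Dar et al., 2005; Hutter, 2002). Cover and Hellman (1970) studied finite-memory learning for bandits. Bovy et al. (2025) and Galesloot et al. (2025) study robust control over finite sets of POMDPs. The duality between priors and worst cases used in Theorem 3 is standard; see Buening et al. (2023) for its use in reinforcement learning.

Pivot combines three known devices. Its odds are the derivative of the acceptance probability of the tribes function (Ben-Or and Linial, 1985), written as a sum over pivotal coins (Russo, 1981). Repeated rounds with small chances of winning and losing are a standard tool for probabilistic automata (Gimbert and Oualhadj, 2010). Routing random choices through one transition follows Fijalkow et al. (2014).

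## 8. Conclusion

We have studied Bayesian learning in finite POMDPs without a bound on the horizon, and shown that:

1. the Bayes-optimal value converges under every prior;
2. a fixed amount of memory gives a fixed per-step accuracy at all horizons;
3. finite controllers can match the long-run performance of arbitrary learning algorithms, in the senses of Section 4; and
4. finite sets of models and fixed caps on the counts can be wrong by almost the whole range of values.

The results have limitations. Accuracy is measured per step, so a fixed controller need not have sublinear regret. The required memory depends on the prior and cannot be computed in general, which makes explicit bounds for structured priors a natural next question. Codebook shows that an extension to infinite observation sets will need further assumptions.

## Appendix A. Theorems and Proofs

We first prove five lemmas and then the theorems in order. In the lemmas, $N$ is fixed and $B$ is the set of beliefs on $X_N$. With the weak topology, $B$ is compact and metrizable.

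The *pattern* of a model is its number of states together with the positions of its nonzero probabilities. Finitely many patterns occur in $X_N$. Each defines a subset that is closed, and therefore also open. We write $\bar R_n=\frac1n\sum_{t<n}R_\theta(s_t,a_t)$.

Summation by parts shows that every weighting $w$ and every bounded sequence $(c_t)$ satisfy

$$\Big|\sum_tw_t(c_t-c_{t+1})\Big|=\Big|w_0c_0-\sum_t(w_t-w_{t+1})c_{t+1}\Big|\le2w_0\sup_t|c_t|.\tag{2}$$

**Lemma 1** *For every controller $C$, the gain $G^C$ is continuous on $X_N$, and $V_w^C\to G^C$ uniformly on $X_N$ as $w_0\to0$.*

**Proof** It suffices to consider one pattern. Let $M_\theta$ and $r_\theta$ be the transition matrix and reward vector of the chain on state-node pairs. Let $\Pi_\theta$ be the Cesàro limit of the powers of $M_\theta$.

The pattern determines the recurrent classes. Their stationary distributions, and the probabilities of absorption in them, solve nonsingular linear systems whose coefficients are continuous in $\theta$. Hence $\Pi_\theta$ and the gain vector $\Pi_\theta r_\theta$ are continuous.

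The matrix $I-M_\theta+\Pi_\theta$ is invertible (Puterman, 1994, Appendix A). The vector $u_\theta=(I-M_\theta+\Pi_\theta)^{-1}r_\theta$ is thus continuous, and bounded by compactness. Multiplying its defining equation by $\Pi_\theta$ gives $\Pi_\theta u_\theta=\Pi_\theta r_\theta$, so $r_\theta=\Pi_\theta r_\theta+(I-M_\theta)u_\theta$. Therefore

$$\sum_tw_tM_\theta^tr_\theta-\Pi_\theta r_\theta=\sum_tw_t(M_\theta^t-M_\theta^{t+1})u_\theta.$$

By (2), each entry is at most $2w_0\|u_\theta\|_\infty$ in absolute value. ■

**Lemma 2** *The function $U$ is lower semicontinuous on $B$. For all $b\in B$ and $a\in A$,*

$$\sum_z\Pr(z\mid b,a)\,U(\tau(b,a,z))\le U(b).$$

**Proof** By Lemma 1, $U$ is a supremum of continuous functions. Given controllers $(C_z)_{z\in Z}$, let $C$ play $a$ and then run $C_z$ after observing $z$. Then

$$G^C(\theta,s)=\sum_{s',z}P_\theta(s',z\mid s,a)\,G^{C_z}(\theta,s').$$

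Integrating and using (1) gives $U(b)\ge\sum_z\Pr(z\mid b,a)\,G^{C_z}(\tau(b,a,z))$. Take the supremum over each $C_z$. ■

**Lemma 3** *Let $\bar b\in B$ and $L=\limsup_{w_0\to0}V_w^*(\bar b)$. Write $R(b,a)=\int R_\theta(s,a)\,b(d\theta,ds)$. There is a probability measure $\rho$ on $B\times A$, with first marginal $\nu$, such that:*

*(i) if $(b,a)\sim\rho$ and $z\sim\Pr(\cdot\mid b,a)$, then $\tau(b,a,z)\sim\nu$;*

*(ii) $\int R\,d\rho=L$;*

*(iii) $\int U\,d\nu\le U(\bar b)$.*

**Proof** Choose weightings $w^k$ and policies $\pi_k$ with $w^k_0\to0$ and $V_{w^k}^{\pi_k}(\bar b)\to L$. Under $\pi_k$, let $b_t$ be the posterior at time $t$. Given the history and $a_t$, the configuration has law $b_t$ and the next observation has law $\Pr(\cdot\mid b_t,a_t)$. Define

$$\rho_k=\sum_tw_t^k\,\mathrm{Law}(b_t,a_t).$$

By compactness, we may assume that $\rho_k$ converges weakly to some $\rho$.

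For a continuous function $F$ on $B$, let $QF(b,a)=\sum_z\Pr(z\mid b,a)F(\tau(b,a,z))$. This function is continuous. Indeed, (1) shows that $\Pr(z\mid b,a)$ is continuous and that $\tau(b,a,z)$ is continuous wherever that probability is positive. Where it vanishes, the corresponding term is continuous because $F$ is bounded.

Applying (2) to $c_t=\mathbb EF(b_t)$ gives $|\int(F-QF)\,d\rho_k|\le2w_0^k\|F\|_\infty$. Thus $\int F\,d\nu=\int QF\,d\rho$ for every continuous $F$, which is (i).

Statement (ii) holds because $R$ is continuous and $\int R\,d\rho_k=V_{w^k}^{\pi_k}(\bar b)$.

Lemma 2 gives $\mathbb EU(b_t)\le U(\bar b)$ for all $t$, so $\int U\,d\rho_k\le U(\bar b)$. Since $U$ is bounded and lower semicontinuous, the portmanteau theorem yields $\int U\,d\nu\le\liminf_k\int U\,d\rho_k$. This proves (iii). ■

Call a policy $\pi$ **steady at $x$ with level $g$** if $\bar R_n$ converges to the constant $g$ almost surely when $\pi$ is run from $x$.

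**Lemma 4** *In the setting of Lemma 3, there are policies $(\pi^b)_{b\in B}$ and a Borel function $g(b,x)$ with the following properties. For $\nu$-almost every $b$, the policy $\pi^b$ is steady at $b$-almost every $x$ with level $g(b,x)$. Moreover,*

$$\iint g(b,x)\,b(dx)\,\nu(db)=L.$$

**Proof** Write $\rho(db,\{a\})=\sigma(a\mid b)\,\nu(db)$ with $\sigma$ Borel. Let $\pi^b$ be the policy that keeps a belief $b_t$, starting from $b$ and updated by $\tau$, and draws $a_t$ from $\sigma(\cdot\mid b_t)$.

Draw $b_0\sim\nu$ and then $x_0\sim b_0$, and run $\pi^{b_0}$ from $x_0$. The pairs $(b_t,x_t)$ form a Markov chain. By (1), the law of $x_1$ given $(b_0,a_0,z_1)$ is $b_1$. By Lemma 3(i), $b_1\sim\nu$. Hence $(b_1,x_1)$ has the same law as $(b_0,x_0)$, and the process $(b_t,x_t,a_t)_{t\ge0}$ is stationary.

Let $Y=\limsup_n\bar R_n$. By Birkhoff's ergodic theorem, $\bar R_n\to Y$ almost surely, and $\mathbb EY=L$ by Lemma 3(ii). Set $g(b,x)=\mathbb E_x^{\pi^b}Y$.

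The variable $Y$ is unchanged by a shift of time. The Markov property therefore gives

$$g(b_t,x_t)=\mathbb E[Y\mid b_0,x_0,a_0,\dots,a_{t-1},b_t,x_t].$$

By martingale convergence, $\mathbb E|Y-g(b_t,x_t)|\to0$. By stationarity and the shift invariance of $Y$, this expectation does not depend on $t$. So $Y=g(b_0,x_0)$ almost surely. Conditioning on $(b_0,x_0)$ proves the lemma. ■

**Lemma 5** *Let $b\in B$. Suppose that a policy $\pi$ is steady at $b$-almost every $x$, with Borel level $g(x)$. Then for every $\epsilon>0$ some controller $C$ satisfies $\int|G^C-g|\,db\le\epsilon$. In particular, $U(b)\ge\int g\,db$.*

**Proof** *Classes of histories.* For $x=(\theta,s)$ and a history $h$, let $\mathrm{Post}(x,h)$ be the set of configurations $(\theta,s')$ such that some path of nonzero entries of $P_\theta$, labelled by the actions and observations of $h$, leads from $s$ to $s'$. Write $h\sim h'$ if $\mathrm{Post}(x,h)=\mathrm{Post}(x,h')$ for all $x\in X_N$. The existence of such a path depends on $\theta$ only through its pattern, so $\sim$ has finitely many classes.

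Call $h$ *allowed* if $\pi$ gives positive probability to each action of $h$ after the preceding prefix. Choose one allowed history from each class that contains one, taking the empty history for its own class. Let $H$ be the resulting finite set. Let $\pi_h$ denote the continuation policy $u\mapsto\pi(hu)$.

Suppose that $\pi$ is steady at $x$ with level $g(x)$, and let $h\in H$ and $x'\in\mathrm{Post}(x,h)$. When $\pi$ is run from $x$, the event that the history begins with $h$ and the configuration is then $x'$ has positive probability. Given this event, the future is a run of $\pi_h$ from $x'$. Hence $\pi_h$ is steady at $x'$ with the same level $g(x)$. Since $|\mathrm{Post}(x,h)|\le N$, dominated convergence provides an $n$ such that

$$\int\sum_{x'\in\mathrm{Post}(x,h)}\mathbb E_{x'}^{\pi_h}\big|\bar R_n-g(x)\big|\;b(dx)\le\frac{\epsilon}{|H|}\qquad\text{for all }h\in H.\tag{3}$$

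*Deterministic plans.* A plan $d$ assigns an action to each history of length less than $n$. Define

$$\Delta_h(d,x)=\sum_{x'\in\mathrm{Post}(x,h)}\big|V_n^d(x')-g(x)\big|.$$

Draw a random plan by choosing $d(u)\sim\pi(hu)$ independently for each $u$. From any configuration, running this random plan gives the same law for the first $n$ steps as running $\pi_h$. By Jensen's inequality and (3), the mean of $\int\Delta_h(d,x)\,b(dx)$ is at most $\epsilon/|H|$. Fix a plan $d_h$ of positive probability for which this integral is at most $\epsilon/|H|$. If a history $u$ of length $n$ follows $d_h$, then $hu$ is allowed.

*The controller.* The controller $C$ plays in blocks of $n$ steps. Each block has a label $h\in H$, and the first label is the empty history. During a block labelled $h$, it stores the history $u$ of the block and follows $d_h$. At the end of the block it erases $u$ and takes as its next label the member of $H$ equivalent to $hu$. This member exists because $hu$ is allowed. Only finitely many nodes are needed.

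Run $C$ from $x$. We claim that, almost surely, a block labelled $h$ starts in a configuration of $\mathrm{Post}(x,h)$. This holds for the first block. If it holds for a block with label $h$ and history $u$, then that block ends in $\mathrm{Post}(x,hu)$. This set equals $\mathrm{Post}(x,h')$ for the next label $h'$, which proves the claim.

Given the past, the expected average reward of a block labelled $h$ is therefore $V_n^{d_h}(x')$ for some $x'\in\mathrm{Post}(x,h)$. It differs from $g(x)$ by at most $\Delta_h(d_h,x)$. Averaging over blocks gives

$$|G^C(x)-g(x)|\le\sum_{h\in H}\Delta_h(d_h,x),$$

and the integral of the right side is at most $\epsilon$. ■

**Proof of Theorem 1** First let the prior $\bar b$ be supported in some $X_N$. Lemmas 4, 5 and 3(iii), in that order, give

$$\limsup_{w_0\to0}V_w^*(\bar b)=\iint g(b,x)\,b(dx)\,\nu(db)\le\int U\,d\nu\le U(\bar b).$$

Lemma 1 gives $\liminf_{w_0\to0}V_w^*(\bar b)\ge G^C(\bar b)$ for every $C$. So the limit exists and equals $U(\bar b)$.

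Now let $b$ be any prior. Conditioning it on $X_N$ changes the integral of a $[0,1]$-valued function by at most $1-b(X_N)$. The same bound therefore holds for the changes in $V_w^\pi$, $V_w^*$, $G^C$ and $U$. Letting $N\to\infty$ shows that $V_w^*(b)\to U(b)$, and that $V_w^C(b)\to G^C(b)$ for each $C$. The last assertion follows by choosing $C$ with $G^C(b)>U(b)-\epsilon/2$. ■

**Proof of Theorem 2** Suppose the claim fails. Then for each $k$ there is a weighting $w^k$ for which no controller with at most $k$ nodes is $\epsilon$-optimal. Pass to a subsequence along which $w_t^k\to w_t^\infty$ for every $t$. Since $\sum_tw_t^\infty\le1$, we can choose $T$ with $\sum_{t\ge T}w_t^\infty<\epsilon/2$.

Let $b^h$ be the posterior after a history $h$ of length $T$. There are finitely many such histories. By Theorem 1, there are controllers $C_h$ and one $\delta>0$ such that $C_h$ is $\epsilon/2$-optimal at $b^h$ for every weighting whose first term is at most $\delta$.

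Put $\lambda=\delta\epsilon/2$ and split the tail of $w^k$ as

$$w_{T+t}^k=v_t+(w_{T+t}^k-\lambda)^+,\qquad v_t=\min(w_{T+t}^k,\lambda).$$

Every weighting has $w_t\le1/(t+1)$, so the second part vanishes once $T+t\ge1/\lambda$. Its total mass thus converges to $\sum_{t\ge T}(w_t^\infty-\lambda)^+$, and is below $\epsilon/2$ for large $k$.

Let $c=\sum_tv_t$. If $c\le\epsilon/2$, any policy loses at most $\epsilon/2$ on the weights $v$. Otherwise $v/c$ is a weighting with first term at most $\delta$, and $C_h$ loses at most $c\epsilon/2$ on $v$. So for large $k$, the controller $C_h$ is within $\epsilon$ of optimal at $b^h$ for the unnormalized tail $(w_{T+t}^k)_{t\ge0}$.

By backward induction, some deterministic $T$-step plan followed by the optimal tail values attains $V_{w^k}^*(b)$. Following this plan and then $C_h$ is $\epsilon$-optimal. The size of this controller is bounded independently of $k$, a contradiction. ■

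**Proof of Theorem 3** If (a) holds, then Theorem 1 and Fatou's lemma give

$$U(b)=\lim_nV_n^*(b)\ge\int\liminf_nV_n^{\pi_n}(x)\,b(dx)\ge\int g\,db,$$

which is (b).

Assume (b). By Lemma 1, the functions $G^\kappa-g$, with $\kappa$ a mixed controller, form a convex set of continuous functions on $D$. Suppose this set is disjoint from the open convex set $O=\{f:\min_Df>-\epsilon/2\}$. The Hahn–Banach and Riesz theorems give a nonzero signed measure $b$ on $D$ such that

$$\int(G^\kappa-g)\,db\le\int f\,db\qquad\text{for all }\kappa\text{ and all }f\in O.$$

The right side is bounded below on $O$, and $O$ is closed under adding nonnegative continuous functions. Hence $b$ is nonnegative, and we scale it to have mass 1. Letting constants $f$ decrease to $-\epsilon/2$ gives $U(b)\le\int g\,db-\epsilon/2$, contrary to (b). So some $\kappa$ has $G^\kappa>g-\epsilon/2$ on $D$. The uniform convergence in Lemma 1 now gives (c).

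Finally assume (c), and let $\kappa_j,\delta_j$ correspond to $\epsilon=1/j$. For large $n$, take $\pi_n=\kappa_j$ with $j$ the largest index at most $n$ such that $1/n\le\delta_j$. This index tends to infinity, so (a) holds. ■

**Proof of Corollaries 1 and 2** For Corollary 1, lower semicontinuity gives a prior $b^*$ minimizing $U$ on $\Delta(D)$. We have $\sup_\pi\min_xV_w^\pi(x)\le V_w^*(b^*)$, and the right side tends to $U(b^*)$. The matching lower bound is Theorem 3(c) for the constant target $g=U(b^*)$.

For Corollary 2, let $g(x)=\liminf_nV_n^{\pi_n}(x)$, which is Borel. Choose $N$ with $b(X_N)>1-\epsilon/2$. Lusin's theorem gives a compact $D\subset X_N$ with $b(D)>1-\epsilon$ on which $g$ is continuous. Condition (a) holds on $D$. Apply (c) and let $w_0\to0$. ■

**Proof of Theorem 4** Write $\hat V^C$ for the sample mean and $V^C=V_\gamma^C(b)$. Let $C^*$ maximize $V^C$ over $\mathcal C_m$. Since $V^{C^*}=\mathbb E\hat V^{C^*}\le\mathbb E\hat V^{\hat C}$,

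$$V^{C^*}-\mathbb EV^{\hat C}\le\mathbb E\max_{C\in\mathcal C_m}(\hat V^C-V^C)\le\sqrt{\frac{\ln|\mathcal C_m|}{2K}}.$$

The last step is the maximal inequality for centered sub-Gaussian variables, with variance proxy $1/(4K)$ by Hoeffding's lemma. We have $|\mathcal C_m|=|A|^mm^{m|Z|}$, which gives the bound. Smaller controllers can be padded with unused nodes, so $e_b(m)\to0$ by Theorem 2. ■

**Proof of Theorem 5** We first consider legal play, and write *toss* for a complete sequence. The first *end* causes a restart. After it, play divides into *rounds*, each finished by *end*. A round consists of blocks of $\ell_1,\dots,\ell_r\ge0$ tosses, separated by *next*. Put $n=\sum_i\ell_i$.

From the table, $\ell$ tosses take *pre0* to *pre1* with probability $2^{-\ell}(1-p^\ell)$. They take *post0* to *post1* with the same probability. They take *pre0* to *piv* with probability $2^{-\ell}\ell p^{\ell-1}$. All three probabilities are zero when $\ell=0$.

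A round is won exactly when it starts in *pre0*, one block ends in *piv*, all earlier blocks end in *pre1*, and all later blocks end in *post1*. Given no earlier absorption, the round is therefore lost with probability $(1-\eta)2^{-n}$ and won with probability $\eta2^{-n}f(p)$, where

$$f(p)=\sum_i\ell_ip^{\ell_i-1}\prod_{j\ne i}(1-p^{\ell_j})=-\frac{d}{dp}\prod_j(1-p^{\ell_j}).$$

In particular, $\int_0^1f(p)\,dp\le1$ for every round.

*(a)* With one observation, a policy is a random action sequence independent of $p$ and of the states. So it suffices to bound the probability of ever winning for a fixed sequence.

Let $\lambda_j=(1-\eta)2^{-n_j}$ be the loss probability of round $j$. As long as play is legal, round $j$ is reached without absorption with probability at most $\prod_{i<j}(1-\lambda_i)$, whatever $p$ is. Averaging over $p$, the probability of winning before the first illegal action is at most

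$$\frac{\eta}{1-\eta}\sum_j\lambda_j\prod_{i<j}(1-\lambda_i)\le\frac{\eta}{1-\eta}\le2\eta.$$

An illegal action before the first restart loses for certain. If the first illegal action occurs within a round, it sends every unabsorbed run to *lose* unless that round started in *pre0*. This exception has probability at most $\eta$. The total is at most $3\eta$.

*(b)* For each $p\in[0,1]$ and each positive integer $M$, some round has $f(p)\ge M$. For $p=0$, use $M$ blocks of length 1. For $p=1$, use one block of length $M$. Otherwise take $\ell\ge4M$ with $p^\ell\le1/2$, and use $r=\lceil p^{-\ell}\rceil$ blocks of length $\ell$. Then

$$f(p)=r\ell p^{\ell-1}(1-p^\ell)^{r-1}\ge\ell\,(1-p^\ell)^{p^{-\ell}}\ge\ell/4.$$

Let $F=\{p_1,\dots,p_k\}$. Choose such a round for each $p_i$, with $n_i$ tosses, and let $n=\min_in_i$. A *cycle* plays the round for $p_i$ exactly $2^{n_i-n}$ times, for each $i$ in turn. Our controller plays *end* once and then repeats the cycle forever.

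A cycle leads to *lose* with probability at most $k2^{-n}$. If $p=p_i$, it leads to absorption with probability at least

$$1-(1-\eta M2^{-n_i})^{2^{n_i-n}}\ge1-e^{-\eta M2^{-n}}\ge\tfrac12\eta M2^{-n}.$$

The last step uses $\eta M2^{-n}\le1$, which holds because this number is at most the winning probability of the shortest round at its own parameter. Absorption is therefore certain, and the probability of losing is at most $2k/(\eta M)$. Take $M$ large.

*(c)* When the total count reaches $c+1$, the projection lowers each positive count by exactly one. From any pair of positive counts, a long enough run of heads thus brings $\phi_2$ to zero. The counts, indexed by flips, form a finite Markov chain, so one of them almost surely reaches zero. From then on the coin behaves as if $p=0$ or $p=1$.

Fix $\epsilon>0$ and choose $J$ with $(1-\eta)^J\le\epsilon$. Then choose $n$ so large that $J2^{-n}\le\epsilon$ and that $n$ flips produce a zero count with probability at least $1-\epsilon$. Play *end*, followed by $J$ rounds of $n$ tosses each. A round that starts in *pre0* flips the coin $n$ times. So with probability at least $1-3\epsilon$, the agent has either won or reached a new round with a zero count. Repeating the cycle from (b) for $F=\{0,1\}$ then gives a total gain of at least $1-4\epsilon$. ■

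**Proof of Theorem 6** Let $M_1=2$ and $M_{j+1}=M_j^7$. Take disjoint sets $I_j$ with $|I_j|=M_j^3$, and give each index in $I_j$ probability $M_j^{-4}$. The remaining mass exceeds $1/4$. Put it on one further index, which forms the set $I_0$.

Consider the horizon $n=M_j^2$. Whenever a test starts, its index has never appeared before with conditional probability at least $(M_j^3-M_j^2)M_j^{-4}\ge1/(2M_j)$. In that case $y$ is independent of everything the agent has seen. Each test is thus fatal with conditional probability at least $1/(4M_j)$. The expected total reward is at most $4M_j$, so $V_n^*\le4/M_j$.

Now consider $n=M_j^6$. Let the agent train for $M_j^5$ steps and then take tests. The set $I_0\cup\dots\cup I_j$ has at most $2M_j^3$ indices, each of probability at least $M_j^{-4}$. Training misses one of them with probability at most $2M_j^3e^{-M_j}$. An index outside this set appears within $n$ steps with probability at most $2n/M_{j+1}=2/M_j$. If neither event occurs, the agent passes every test. Hence $V_n^*\to1$ along these horizons. ■
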